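\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\bW}{\overline{W}}

\begin{document}
\title{On the Capacity of a Bursty User Beyond the Synchronization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user sends $K_n=e^{n\nu}$ bursts of $n$ symbols, at times it does not choose, in a window of $A_n=e^{n\alpha}$ blocks, where $0<\nu<\alpha$. The channel is discrete and memoryless, and its idle output has full support. When $\alpha-\nu$ exceeds the synchronization threshold, no code lets the receiver recover uniformly random burst times. We show that a message coded across the bursts may still be decoded. Let $D_\lambda$ be the largest R\'enyi divergence of order $\lambda$ between the output of a symbol and the idle output. Exponentially many bits can be sent if $\alpha<\min_{1<\lambda\le2}\{D_\lambda+\frac{\lambda}{\lambda-1}\nu\}$, and not even one bit can be sent if the inequality is reversed. Between the two thresholds we determine the number of bits up to a factor polynomial in $n$. Achievability holds for every placement of the bursts, slotted or not, with a transmitter that has no clock. The converse holds for a uniformly random placement, even if the transmitter knows it in advance and has feedback. For slotted random access without feedback, we determine the number of bits in this regime up to a factor $1+o(1)$, in terms of an explicit memoryless channel. The same channel gives the capacity to within $2.58$ nats per burst for every fixed burst length and access probability.
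\end{abstract}

\section{Introduction}
Many devices in sensor and machine-type networks are silent nearly all of the time. They emit a short packet when an event occurs or when they have harvested enough energy, and the base station is not told when this happens. The strongly asynchronous channel of~\cite{tcw09} models this by placing a burst of $n$ symbols in a window whose length is exponential in $n$. Its basic constant is the synchronization threshold $\alpha_0$. If the exponent of the window exceeds $\alpha_0$, noise imitates the burst somewhere in the window, and the burst can be neither located nor decoded.

Shahi, Tuninetti and Devroye~\cite{std} let the user send $K_n=e^{n\nu}$ bursts in $A_n=e^{n\alpha}$ blocks, and asked how rate, burstiness and asynchronism trade against each other. Their receiver must locate and decode every burst. Each additional burst is then another chance to fail, and the tolerable $\alpha$ falls as $\nu$ grows.

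In this paper we keep their channel and ask only for the data: one message is coded across the bursts and is decoded at the end of the window. Burstiness then becomes a resource. Bursts that are individually lost in the noise still change the statistics of the output, and the tolerable $\alpha$ grows without bound with $\nu$. Our goal is to find exactly when communication is possible and how many bits get through.

\subsection{Past Work}
The threshold $\alpha_0=\max_xD(Q_x\|Q_\star)$, where $Q_x$ is the output law of symbol $x$ and $\star$ is the idle symbol, was found in~\cite{ctw08,tcw09}. Rates for a single burst below the threshold were studied in~\cite{tcw13,ctt13,pol13}, and error exponents for telling a codeword from noise in~\cite{wang,wm}.

Exponentially many bursts were considered in~\cite{std}, which gives inner and outer bounds for the problem of locating and decoding all of them. For synchronization only, and a channel with positive entries, the boundary in~\cite[Theorem 2]{std} can be written in Hoeffding's form as
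\begin{align}
\alpha=\sup_{0<\lambda<1}\Big\{D_\lambda+\frac{\lambda}{\lambda-1}\,\nu\Big\},\label{eq:old}
\end{align}
where $D_\lambda$ is the largest R\'enyi divergence of order $\lambda$ of some $Q_x$ from $Q_\star$. Our threshold comes from the same expression with $\lambda$ continued past one.

Decoding a message from symbols that arrive at unknown times is the intermittent communication problem of Khoshnevisan and Laneman~\cite{kl}. There the window is linear in the number of symbols. They give achievable rates, and upper bounds for the noiseless binary channel. Their model is a channel with insertions, a class for which capacities are rarely known~\cite{cr}. Long pulses with guard spaces were used against clock drift in~\cite{hng}, and we use that idea in Section~\ref{sec:random}.

If a user repeats one known pattern in independently chosen slots, deciding whether it is present is the sparse mixture problem of Ingster~\cite{ingster} and Donoho and Jin~\cite{dj}, treated for general distributions by Cai and Wu~\cite{cw}. The shape of our threshold, including the cutoff at $\lambda=2$, is that of their detection boundary. The same form appears in soft-covering exponents~\cite{hayashi}. These results do not bound a code, whose patterns may depend on the message, on all the burst times and on past outputs. They also do not address the number of bits, or unslotted and arbitrary burst times.

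Several of our tools are classical. The converse combines the fractional-power bounds of Gallager~\cite{gallager} and Arimoto~\cite{arimoto} with a decomposition by overlap, as in second-moment arguments for spread measures~\cite{mnsz}. The code uses patterns that differ from their shifts, as in~\cite{ctw08}, and a greedy deletion code, as in~\cite{lev}.

\subsection{Contributions}
Throughout, the alphabets are finite and $Q_\star$ has full support. For a fixed number of transmissions we show:
\begin{enumerate}
\item The threshold for communication is $\alpha^*(\nu)=\min_{1<\lambda\le2}\{D_\lambda+\frac{\lambda}{\lambda-1}\nu\}$. It is at least $\alpha_0+2\nu$.
\item For $\alpha_0+\nu<\alpha<\alpha^*(\nu)$, a single-letter formula gives the number of bits up to a polynomial factor, with a strong converse.
\item Both answers are attained without a clock and for worst-case unslotted burst times. Neither can be improved for uniformly random slotted times, even with advance knowledge of the times and feedback.
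\item Two active symbols suffice to attain the optimal exponent. In contrast with~\cite[Theorem 2]{std}, one does not always suffice.
\end{enumerate}
For slotted random access without feedback we show:
\begin{enumerate}[resume]
\item In the range of item 2, the number of nats is $1+o(1)$ times $A_n$ times the capacity of an explicit memoryless channel. In part of this range it is attained by codes under which the receiver cannot locate even one burst.
\item For every fixed burst length and access probability, the same memoryless channel gives the capacity per burst to within $2.58$ nats.
\end{enumerate}

\subsection{Paper organization}
Section~\ref{sec:fixed} treats a fixed number of transmissions and finds the threshold. Section~\ref{sec:random} treats random access. Section~\ref{sec:conclusion} concludes, and the longer calculations are in the Appendix.

\subsection{Notation}
Logarithms are natural and $[M]=\{1,\dots,M\}$. We write $Q_x=Q(\cdot|x)$ and $\Lambda_x(y)=Q_x(y)/Q_\star(y)$. For a word $a\in\cX^n$, $Q_a$ and $\Lambda_a$ are the corresponding products. Expectation under pure noise is $\EE_\star$. The Hellinger distance is the metric defined by $\hel^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$, and it satisfies $\hel^2(P,P')\le D(P\|P')$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $Q$, $\alpha$ and $\nu$.

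\section{System model for fixed number of transmissions and main results}\label{sec:fixed}
The channel $Q(y|x)$ is memoryless with finite alphabets $\cX,\cY$. The idle symbol $\star\in\cX$ has $Q_\star(y)>0$ for all $y$, and $Q_x\ne Q_\star$ for some $x$. The window consists of $A$ blocks, that is, $T=nA$ channel uses.

A \emph{schedule} $\cS$ is the set of starting times of $K$ disjoint intervals of length $n$ in $[T]$, called bursts. It is \emph{slotted} if every burst is one of the $A$ blocks. Outside the bursts the input is $\star$. A code consists of:
\begin{itemize}
\item A message $m$, uniform on $[M]$ and independent of $\cS$.
\item An encoder. A \emph{blind} encoder maps $m$ to a list of $K$ words in $\cX^n$ and sends the $k$th word in the $k$th burst. It counts its own bursts but has no clock. An \emph{informed} encoder chooses each symbol of each burst as a function of $m$, of the whole schedule, and of all earlier outputs.
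\item A decoder, which maps $Y^T$ to an estimate of $m$. Its error probability is $P_e$.
\end{itemize}
Blind encoders are special informed encoders. We take $K=K_n=\lfloor e^{n\nu}\rfloor$ and $A=A_n=\lceil e^{n\alpha}\rceil$ with $0<\nu<\alpha$, and put $\beta=\alpha-\nu$. A \emph{uniformly random} schedule is one that is uniform either over the slotted schedules, as in~\cite{std}, or over all schedules.

For $s\ge0$ define
\begin{align}
\psi_x(s)=\log\sum_{y:\,Q_x(y)>0}Q_x(y)\Lambda_x(y)^s,\qquad
\psi(s)=\max_x\psi_x(s),\qquad
E(\beta)=\max_{0\le s\le1}\{s\beta-\psi(s)\}.\label{eq:E}
\end{align}
Thus $\psi(s)=sD_{1+s}$. The function $\psi$ is convex, with $\psi(0)=0$ and right derivative $\alpha_0>0$ at zero. Hence $E(\beta)=0$ for $\beta\le\alpha_0$, and $0<E(\beta)\le\beta-\alpha_0$ for $\beta>\alpha_0$.

For any encoder, the chain rule gives
\begin{align}
I(m,\cS;Y^T)\le\EE\,D(P_{Y^T|m,\cS}\|Q_\star^T)\le Kn\alpha_0.\label{eq:trivial}
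\end{align}
A uniformly random schedule has entropy at least $K\log(A/K)\ge Kn\beta$. By Fano's inequality it cannot be recovered when $\beta>\alpha_0$, so the criterion of~\cite{std} fails there for every code. Our main result describes this regime.

\begin{theorem}\label{thm:main}
Let $\beta>\alpha_0$, let $s\in(0,1]$ attain the maximum in~\eqref{eq:E}, and put
\[
\Theta_n=e^{n(\nu-E(\beta))}.
\]
\begin{enumerate}
\item If $\nu>E(\beta)$, there are a constant $\kappa$ and, for all large $n$, blind codes with $\log M\ge n^{-\kappa}\Theta_n$ whose error probability tends to zero uniformly over all messages and all schedules.
\item If the schedule is uniformly random, every informed code satisfies
\begin{align}
1-P_e\le\min\Bigg\{\bigg(\frac{e^{2n\Theta_n}}{M^s}\bigg)^{\frac1{1+s}},\ \frac1M+\sqrt{\frac{n\Theta_n}{s}}\Bigg\}.\label{eq:conv}
\end{align}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
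Both parts use one inequality. For every distribution $\pi$ on $\cX$ and every $z\in\cX$,
\begin{align}
\sum_yQ_z(y)\Big(\sum_x\pi(x)\Lambda_x(y)\Big)^s\le
\begin{cases}1,& z=\star\ \text{ or }\ \pi(\star)=1,\\ e^{\psi(s)},&\text{always.}\end{cases}\label{eq:key}
\end{align}
For $z=\star$ this is Jensen's inequality, and for $\pi(\star)=1$ it is trivial. In general, H\"older's inequality bounds the left side by $\|\Lambda_z\|\,\|\sum_x\pi(x)\Lambda_x\|^s$, with norms in $L^{1+s}(Q_\star)$, and each norm is at most $e^{\psi(s)/(1+s)}$.

{\bf Achievability.} The receiver will not look for individual bursts. It will estimate how many bursts of each of three kinds start in each interval of time. Put $\rho=K/T$ and $\delta=1/1000$. The three kinds are supplied by the following lemma, proved in Appendix~\ref{app:patterns}.

\begin{lemma}\label{lem:patterns}
For large $n$ there are words $a_1,a_2,a_3\in\cX^n$ and sets $B_1,B_2,B_3\subseteq\cY^n$ with the following properties, where $q_j=Q_{a_j}(B_j)$ and $r_j=Q_{\star^n}(B_j)$.
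\begin{enumerate}
\item[(a)] $\sigma:=\max_j\max\{1/q_j,\ r_j/(\rho q_j^2)\}\le n^{O(1)}e^{nE(\beta)}$.
\item[(b)] Take any input made of idle symbols and disjoint copies of $a_1,a_2,a_3$. If $z$ is a segment of $n$ consecutive symbols that is not one of the copies of $a_j$, then $Q_z(B_j)\le q_j/n^2$. In particular $r_j\le q_j/n^2$.
\end{enumerate}
\end{lemma}

{\it Codebook generation.} Let $L=\lceil n^4\sigma\rceil$, $N=\lfloor K/L\rfloor$ and $k_0=\lfloor48\delta N\rfloor$. There are $3\cdot2^{N-1}$ strings in $\{1,2,3\}^N$ with no two equal neighbors. Each shares a subsequence of length $N-k_0$ with at most $\binom{N}{k_0}^23^{k_0}\le e^{0.44N}$ strings. Greedy selection therefore gives $M\ge e^{N/4}$ such strings, no two of which share a subsequence of length $N-k_0$. By (a), $\log M\ge n^{-\kappa}\Theta_n$ for a constant $\kappa$.

Each letter $j$ of the chosen string is sent as a \emph{run} of $L$ consecutive bursts carrying $a_j$. The last $K-NL$ bursts carry $\star^n$, and we regard them as idle time.

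{\it Decoder.} For an interval $I\subseteq[T-n+1]$ let
\[
U_j(I)=\frac1{q_j}\sum_{t\in I}\Big(\mathbf 1\{(Y_t,\dots,Y_{t+n-1})\in B_j\}-r_j\Big).
\]
Say that $I$ has label $j$ if
\begin{align}
U_j(I)-\sum_{i\ne j}U_i(I)>3\delta(\rho|I|+L).\label{eq:label}
\end{align}
The decoder finds a longest sequence of disjoint labeled intervals, in order of time, in which consecutive labels differ. It outputs a codeword that contains this string of labels as a subsequence.

{\it Probability of error.} Fix the message and the schedule. Let $K_j(I)$ be the number of bursts carrying $a_j$ that start in $I$, and let $K(I)=\sum_jK_j(I)$. Appendix~\ref{app:count} shows that, with probability $1-e^{-\Omega(n^2)}$ uniformly in the message and the schedule,
\begin{align}
|U_j(I)-K_j(I)|\le\delta\big(K(I)+\rho|I|+L\big)\quad\text{for all $I$ and $j$.}\label{eq:count}
\end{align}
We show that~\eqref{eq:count} implies correct decoding.

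If $K_j(I)=0$, the left side of~\eqref{eq:label} is at most $-K(I)+3\delta(K(I)+\rho|I|+L)$, so $I$ does not have label $j$. Every interval with label $j$ thus contains the start of a burst carrying $a_j$. Since consecutive labels differ, these bursts belong to distinct runs, in increasing order. The decoder's string is therefore a subsequence of the transmitted codeword.

Now let $I$ extend from the first to the last starting time of a run with letter $j$. The left side of~\eqref{eq:label} is at least $L-3\delta(2L+\rho|I|)$, so $I$ has label $j$ whenever $\rho|I|\le L/(12\delta)$. These intervals are disjoint and $\rho T=K$. Hence at most $12\delta K/L\le24\delta N$ runs fail this condition. Delete them, and keep one run from each group of neighbors with equal letters. Each deletion costs at most one further run, so at least $N-k_0$ runs remain. The decoder's string has at least this length, and only one codeword contains it.

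{\bf Converse.} The only property of the schedule that we use is that, with $p=e^{-n\beta}$,
\begin{align}
\PP[J\subseteq\cS]\le p^{|J|}\quad\text{for every set $J$ of starting times.}\label{eq:spread}
\end{align}
For slotted schedules the probability is at most $(K/A)^{|J|}\le p^{|J|}$. The number of all schedules is $\binom{A'}{K}$, where $A'=T-K(n-1)\ge A$. Cutting out the bursts that start in $J$ shows that at most $\binom{A'-|J|}{K-|J|}$ of them contain $J$. This gives~\eqref{eq:spread} again.

Fix $m$, and let $P_m$ be the output law given $m$. Write $x_t(\cS',y^{t-1})$ for the input at time $t$ under schedule $\cS'$. The likelihood ratio of $P_m$ against pure noise is
\[
Z=\sum_{\cS'}\PP(\cS')\prod_{t=1}^T\Lambda_{x_t(\cS',Y^{t-1})}(Y_t).
\]
We bound $\EE_{P_m}Z^s$ after conditioning on the true schedule $\cS$. Let $\mathcal N$ be the set of times at which a burst could start and overlap a burst of $\cS$. Then $|\mathcal N|\le2nK$. For $J\subseteq\mathcal N$ put
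\[
Z^J_t=\sum_{\cS':\,\cS'\cap\mathcal N=J}\PP(\cS')\prod_{i=1}^t\Lambda_{x_i(\cS',Y^{i-1})}(Y_i).
\]
Then $Z=\sum_JZ_T^J$, and $Z_0^J\le p^{|J|}$ by~\eqref{eq:spread}. Also $Z_t^J=Z_{t-1}^J\sum_x\pi_t(x)\Lambda_x(Y_t)$ for a distribution $\pi_t$ determined by $Y^{t-1}$. Given $Y^{t-1}$, the output $Y_t$ has law $Q_z$ with $z=x_t(\cS,Y^{t-1})$. There are three cases.
\begin{itemize}
\item If $t$ is outside the bursts of $\cS$, then $z=\star$.
\item If $t$ is in a burst of $\cS$ but in no burst starting in $J$, every $\cS'$ in the sum is idle at $t$, so $\pi_t(\star)=1$.
\item At most $n|J|$ times $t$ remain.
\end{itemize}
By~\eqref{eq:key}, the conditional mean of $(Z_t^J)^s$ is at most $(Z_{t-1}^J)^s$ in the first two cases, and at most $e^{\psi(s)}(Z_{t-1}^J)^s$ in the third. Hence
\[
\EE[(Z_T^J)^s\,|\,\cS]\le\big(p^se^{n\psi(s)}\big)^{|J|}=e^{-nE(\beta)|J|}.
\]
Since $s\le1$, we have $Z^s\le\sum_J(Z_T^J)^s$. Summing over $J$ gives
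\begin{align}
\EE_\star Z^{1+s}=\EE_{P_m}Z^s\le\big(1+e^{-nE(\beta)}\big)^{2nK}\le e^{2n\Theta_n}.\label{eq:moment}
\end{align}

Let $\mathcal D_m$ be the decoding regions. By H\"older's inequality and~\eqref{eq:moment},
\[
P_m(\mathcal D_m)\le e^{2n\Theta_n/(1+s)}\,Q_\star^T(\mathcal D_m)^{s/(1+s)}.
\]
Average over $m$, using concavity and $\sum_mQ_\star^T(\mathcal D_m)\le1$. This gives the first bound in~\eqref{eq:conv}. Jensen's inequality and~\eqref{eq:moment} also give $D(P_m\|Q_\star^T)\le2n\Theta_n/s$. By Pinsker's inequality, $P_m(\mathcal D_m)\le Q_\star^T(\mathcal D_m)+\sqrt{n\Theta_n/s}$, and averaging gives the second bound.
\end{IEEEproof}

\begin{remark}
If $\nu>E(\beta)$ and $\log M\ge4n\Theta_n/s$, the probability of correct decoding is at most $e^{-n\Theta_n}$, which is doubly exponentially small. Thus, beyond the synchronization threshold, slotting, a clock, advance knowledge of the schedule and feedback together are worth at most a polynomial factor in the number of bits.
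\end{remark}

Theorem~\ref{thm:main} gives the threshold and the exponent for all $0<\nu<\alpha$.

\begin{theorem}\label{thm:threshold}
Let $0<\nu<\alpha$ and
\begin{align}
\alpha^*(\nu)=\min_{1<\lambda\le2}\Big\{D_\lambda+\frac{\lambda}{\lambda-1}\,\nu\Big\}.\label{eq:threshold}
\end{align}
If $\alpha<\alpha^*(\nu)$, then $\nu-E(\alpha-\nu)>0$, and there are blind codes with
\[
\lim_{n\to\infty}\frac1n\log\log M=\nu-E(\alpha-\nu)
\]
whose error probability vanishes uniformly over all schedules. No informed codes with vanishing error on a uniformly random schedule have a larger exponent. If $\alpha>\alpha^*(\nu)$, every informed code has $1-P_e\le1/M+o(1)$ on a uniformly random schedule.
\end{theorem}

\begin{IEEEproof}
With $\lambda=1+s$, the inequality $\nu>s\beta-\psi(s)$ is the same as $\alpha<D_\lambda+\frac{\lambda}{\lambda-1}\nu$. So $\nu-E(\beta)$ has the sign of $\alpha^*(\nu)-\alpha$. For $\beta>\alpha_0$ the claims now follow from Theorem~\ref{thm:main}.

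For $\beta\le\alpha_0$ we have $E(\beta)=0$, and~\eqref{eq:trivial} with Fano's inequality bounds the exponent by $\nu$. For achievability, use the code designed for a longer window with exponent $\nu+\beta'$, where $\beta'>\alpha_0$. It works for every schedule, so the receiver may extend its own window with simulated noise. Finally let $\beta'$ decrease to $\alpha_0$ slowly enough with $n$, so that $E(\beta')\to0$.
\end{IEEEproof}

\begin{example}\label{ex:bsc}
Consider the binary symmetric channel of~\cite{std}, with crossover probability $0.11$ and $\star=0$. In nats, $\alpha_0\approx1.631$, $D_2\approx1.976$ and $\psi'(1)\approx2.083$. For $\nu\ge0.107$ the minimum in~\eqref{eq:threshold} is at $\lambda=2$, so $\alpha^*(\nu)=D_2+2\nu$. At $\nu=0.4$, the boundary~\eqref{eq:old} for locating all bursts is $\alpha\approx0.54$, whereas communication is possible up to $\alpha\approx2.78$.
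\end{example}

The words in Lemma~\ref{lem:patterns} use at most two symbols besides $\star$. The next example shows that two can be needed.

\begin{example}
Let $Q_\star=(0.8,0.2)$, $Q_1=(1,0)$ and $Q_2=(0.55,0.45)$. Then $\psi_1(s)=s\log1.25$, while $\psi_2$ is strictly convex with $\psi_2'(0)<\log1.25<\psi_2(1)$. The curves cross at $s_0\approx0.367$. For $\log1.25<\beta<\psi_2'(s_0)$ the maximum in~\eqref{eq:E} is at $s_0$, where neither $s\beta-\psi_1(s)$ nor $s\beta-\psi_2(s)$ is stationary. So removing either symbol strictly increases $E(\beta)$. At $\beta=0.25$ we get $E\approx0.0099$, against $0.0269$ with symbol $1$ alone and $0.0119$ with symbol $2$ alone. For $\nu=0.011$, the two symbols together carry exponentially many bits, and neither alone carries one.
\end{example}

\section{System model for random transmissions and main result}\label{sec:random}
We now use the second model of~\cite{std}. Each of the $A$ blocks is a burst independently with probability $p$, and $S_t$ is the indicator that block $t$ is a burst. Error probabilities are averaged over the schedule. There is no feedback in this section. We consider three kinds of encoders:
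\begin{itemize}
\item A \emph{blind} encoder sends the $k$th word of its list in the $k$th burst, as before.
\item A \emph{slot-indexed} encoder sends a word $f_t(m)$ if block $t$ is a burst. As in~\cite{std}, it knows the index of the current block.
\item An \emph{informed} encoder may use $m$ and the whole schedule.
\end{itemize}
From now on $x\in\cX^n$ denotes a whole word, $Y_t\in\cY^n$ is the output of block $t$, and $Q_\star$ stands for $Q_{\star^n}$. A slot-indexed encoder sees the memoryless channel
\begin{align}
W_x=(1-p)Q_\star+pQ_x,\qquad x\in\cX^n.\label{eq:W}
\end{align}
Let $C$ be its capacity, and let $c=C/p$ be its capacity per burst. For fixed $n$ and $p$, let $c_{\rm blind}$ and $c_{\rm inf}$ be the largest limits of $\log M/(pA)$ attainable with vanishing error as $A\to\infty$, by blind and by informed codes respectively.

\begin{theorem}\label{thm:random}
\begin{enumerate}
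\item For every $n$ and every $p\in(0,1)$,
\[
c-1-\gamma\le c_{\rm blind}\le c_{\rm inf}\le c+1,
\]
where $\gamma=0.577\ldots$ is Euler's constant.
\item Let $p=e^{-n\beta}$, $A=\lceil e^{n\alpha}\rceil$ and $\nu=\alpha-\beta$, with $\beta>\alpha_0$ and $\nu>E(\beta)$. Then $n^{-O(1)}\Theta_n\le AC\le O(\Theta_n)$. There are blind codes, and also slot-indexed codes, with vanishing error and $\log M=(1-o(1))AC$. All informed codes with vanishing error have $\log M\le(1+o(1))AC$.
\item In the setting of part 2, suppose that $\alpha>D_\lambda+\frac{\lambda}{\lambda-1}\nu$ for some $\lambda>2$. Under any slot-indexed code, if a receiver that knows the message names one block, that block is a burst with vanishing probability.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $P^*$ be a capacity-achieving input law for $W$, and let $\bW$ be its output law. Then $D(W_x\|\bW)\le C$ for all $x$~\cite[Theorem 4.5.1]{gallager}. The triangle inequality through $\bW^k$ gives, for $k$-fold products,
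\begin{align}
\hel^2(W_x^k,W_{x'}^k)\le4kC.\label{eq:diam}
\end{align}

We first bound $C$ in part 2, with $s$ as in Theorem~\ref{thm:main}. The mean of $(1-p+p\Lambda_x)^s$ is at most $1$ under $Q_\star$, and at most $1+e^{-nE(\beta)}$ under $Q_x$. By Jensen's inequality,
\[
C\le\max_xD(W_x\|Q_\star)\le\tfrac1s\log\big(1+pe^{-nE(\beta)}\big)\le pe^{-nE(\beta)}/s.
\]
In the other direction, \eqref{eq:diam}, Lemma~\ref{lem:patterns} and $\rho\le p$ give
\[
4C\ge\Big(\sqrt{W_{a_1}(B_1)}-\sqrt{r_1}\Big)^2\ge\frac{p^2q_1^2}{16(r_1+pq_1)}\ge\frac{p}{32\sigma}.
\]
These are the stated bounds on $AC$. In particular, $1/c$ and $AC$ are both exponentially large.

{\bf Achievability in part 1.} Draw the words $X_1,X_2,\dots$ of each codeword independently from $P^*$. The output law is then $\bW^A$. Cut the output after each burst. This gives independent, identically distributed gaps, followed by an idle remainder of bounded expected length. A gap has geometric length $\tau$ with mean $1/p$, and ends with a burst carrying a word $X\sim P^*$.

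Let $R_{x,\tau}$ be the output law of $\tau$ blocks of which exactly one, chosen uniformly, carries $x$. In the likelihood of the true codeword, keep only the schedules that have exactly one burst in each true gap and none in the remainder. Up to a term bounded in probability, the information density is then at least the sum over the gaps of
\[
\log\big(p\tau(1-p)^{\tau-1}\big)+\log\frac{R_{X,\tau}}{W_X^\tau}(Y^\tau)+\log\frac{W_X^\tau}{\bW^\tau}(Y^\tau).
\]
The last term has mean
\[
\EE\sum_y\big[(1/p-1)Q_\star(y)+Q_X(y)\big]\log\frac{W_X(y)}{\bW(y)}=c.
\]
The middle term is symmetric in the $\tau$ blocks, so its mean is $\EE D(R_{X,\tau}\|W_X^\tau)\ge0$. For the first term, $(1/p-1)\log(1-p)\ge-1$. Moreover, $p$ times a sum of $\tau$ independent standard exponential variables is standard exponential, so Jensen's inequality gives $\EE\log(p\tau)\ge-\gamma$.

By the law of large numbers, the information density is at least $pA(c-1-\gamma-o(1))$ with probability tending to one. Threshold decoding now gives $c_{\rm blind}\ge c-1-\gamma$.

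{\bf Achievability in part 2.} We use runs that are long compared with the timing drift, but so short that repetition wastes almost no information. Put
\[
L=\Big\lceil\frac1{nc}\Big\rceil,\qquad
F=\Big\lfloor\Big(1-\frac3n\Big)\frac Lp\Big\rfloor,\qquad
b=\Big\lfloor\Big(1-\frac2n\Big)\frac{pA}{n^3L}\Big\rfloor.
\]
A codeword has $b$ frames of $n^3$ runs each. Each run repeats an independent word $V\sim P^*$ in $L$ bursts. A frame begins just after the last burst of the previous frame. We may generate the schedule from a fresh Bernoulli sequence for each frame, and we count blocks from the start of the frame.

By the Chernoff bound, run $i$ of a frame ends within $L/(np)$ blocks of $iL/p$, except with probability $e^{-\Omega(L/n^5)}$. As $L$ is exponentially large, this holds for all runs with probability $1-o(1)$. On this event all frames fit in the window. Also, all bursts in the $F$ blocks after block $\lceil(i-1+1/n)L/p\rceil$ belong to run $i$. These groups of $F$ blocks are disjoint and are fixed relative to the frame. So, with probability $1-o(1)$, their outputs coincide with the outputs of $bn^3$ independent uses of the channel $x\mapsto W_x^F$.

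For this channel we use the following bound~\cite[eq.~(2)]{op}: every Markov chain $U\to V\to Z$ satisfies
\[
I(U;Z)\le\max_{v,v'}\hel^2(P_{Z|v},P_{Z|v'})\,I(U;V).
\]
With~\eqref{eq:diam} it gives $I(Y_{k+1};Y^k)\le4kC^2$. Since $FC=(1+o(1))/n$,
\[
I(V;Y^F)=\sum_{k=0}^{F-1}\big(C-I(Y_{k+1};Y^k)\big)=(1-O(FC))FC=(1-o(1))Lc.
\]
The sum of the $bn^3$ information densities thus has mean $\mu=(1-o(1))AC$, and $b=O(\mu/n^2)$. Each density is the difference of $-\log P(V)$ and $-\log P(V|Y^F)$. Each of these exceeds $n\log|\cX|+u$ with probability at most $e^{-u}$. So the sum has variance $O(bn^5)=O(n^3\mu)$, and it exceeds $(1-1/n)\mu$ with probability $1-o(1)$.

The decoder accepts a codeword if this sum exceeds $(1-1/n)\mu$ for some choice of the $b$ frame starts. By Markov's inequality, an independent codeword is accepted with probability at most $A^be^{-(1-1/n)\mu}$. Since $b\log A=O(\mu/n)$, we may take $\log M=(1-o(1))\mu$. A slot-indexed encoder obtains the channel $W_x^F$ directly, by assigning one word to $F$ consecutive blocks, and achieves the same.

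{\bf Converse.} We use the auxiliary variable of Gel'fand and Pinsker~\cite{gp}. Fix $m$, and put $G_t=(Y^{t-1},S_{t+1}^A)$ and $\pi_t=\PP[S_t=1|G_t]$. Then $\EE\pi_t=p$. Let $\Delta_t$ be the divergence of the law of $(Y^t,S_{t+1}^A)$ from $\bW^t\times\mathrm{Bern}(p)^{A-t}$. Then $\Delta_0=0$ and $\Delta_A=D(P_m\|\bW^A)$. With $d$ the binary divergence, the chain rule gives
\[
\Delta_t-\Delta_{t-1}=\EE\big[D(P_{Y_t|G_t}\|\bW)-d(\pi_t\|p)\big].
\]
Given $G_t$, the law of $Y_t$ is a mixture over $x$ of the laws $(1-\pi_t)Q_\star+\pi_tQ_x$. By convexity,
\[
D(P_m\|\bW^A)\le\sum_{t=1}^A\EE\max_xg_x(\pi_t),\qquad
g_x(r):=D\big((1-r)Q_\star+rQ_x\,\|\,\bW\big)-d(r\|p).
\]
Appendix~\ref{app:g} shows that
\begin{align}
\EE\max_xg_x(\pi_t)\le
\begin{cases}p(c+1),&\text{always,}\\ C(1+625c),&\text{if $p\le1/2$ and $c\le1/288$.}\end{cases}\label{eq:g}
\end{align}
Since $I(m;Y^A)\le\max_mD(P_m\|\bW^A)$, Fano's inequality gives the upper bounds in parts 1 and 2.

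{\bf Locating a burst.} Under a slot-indexed code the blocks are independent given $m$. With $x=f_t(m)$, the posterior probability that block $t$ is a burst is $\omega_t=pQ_x(Y_t)/W_x(Y_t)\le2p\Lambda_x(Y_t)$. Hence
\[
\EE\,\omega_t^\lambda=p\,\EE_{Q_x}\omega_t^{\lambda-1}\le p\big(2pe^{nD_\lambda}\big)^{\lambda-1}.
\]
The named block is a burst with probability at most $\EE\max_t\omega_t\le(\sum_t\EE\,\omega_t^\lambda)^{1/\lambda}$. The sum is $O(e^{n(\nu-(\lambda-1)(\beta-D_\lambda))})$, which vanishes under the hypothesis of part 3.
\end{IEEEproof}

\begin{example}
Let $\cX=\{\star,1\}$, $\beta>\psi'(1)$ and $\alpha<D_2+2\nu$. Appendix~\ref{app:binary} evaluates $C$, and part 2 then shows that the largest number of nats that can be sent reliably is
\begin{align}
(1+o(1))\,\tfrac18\,e^{n(D_2+2\nu-\alpha)}.\label{eq:binary}
\end{align}
For the channel of Example~\ref{ex:bsc} with $\nu=0.4$ and $\alpha=2.6$, the exponent is about $0.176$. Here $\beta=2.2$ exceeds $\lim_{\lambda\to\infty}D_\lambda\approx2.091$, so part 3 applies with a large $\lambda$. With a slot-indexed code, the receiver decodes exponentially many bits and still cannot point to one block in which the user transmitted.
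\end{example}

\section{Conclusion}\label{sec:conclusion}
For a user with exponentially many bursts, the synchronization threshold limits the recovery of the burst times but not the recovery of data. We found the threshold $\alpha^*(\nu)$ for the latter, and the number of bits that can be sent between the two thresholds. This number is determined up to a polynomial factor in all the models considered, and up to a factor $1+o(1)$ for slotted random access without feedback. We have not treated the boundary $\alpha=\alpha^*(\nu)$, or the exact leading factor for unslotted bursts. The positive-rate region under the stricter criterion of~\cite{std} is a separate question, which we do not address.

\appendix

\subsection{Proof of Lemma~\ref{lem:patterns}}\label{app:patterns}
In this subsection $x$ is a single symbol.

{\it Composition.} Let $\cX^*=\{x:\psi_x(s)=\psi(s)\}$. Since $\psi(s)>0$, this set excludes $\star$. The subdifferential of $\psi$ at $s$ is the interval spanned by the numbers $\psi_x'(s)$, $x\in\cX^*$. By the optimality of $s$, there is a distribution $P$ on at most two symbols of $\cX^*$ such that $\ell=\sum_xP(x)\psi_x'(s)$ satisfies
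\begin{align}
\ell\le\beta,\qquad(1-s)(\beta-\ell)=0.\label{eq:kkt}
\end{align}
Take a word in $(\cX^*)^n$ on the support of $P$ whose composition is within $1/n$ of $P$.

{\it Holes.} Put $\kappa_0=|\cX||\cY|+1$ and $\kappa_1=\max\{240,\,20(\kappa_0+2)/\psi(s)\}$. Make three copies of the word. Replace each of the $3n$ symbols by $\star$, independently, with probability $\epsilon=\kappa_1(\log n)/n$. Call the results $a_1,a_2,a_3$. With probability $1-o(1)$, the number $h_j$ of holes in $a_j$ is at most $2\kappa_1\log n$ for each $j$.

A segment $z$ as in (b) consists of a suffix of one word, some idle symbols, and a prefix of one word, any of which may be empty. There are at most $9(n+1)^2$ such layouts. Fix $j$ and a layout other than a full copy of $a_j$. Then $z_i$ is either idle or is read from a location other than position $i$ of $a_j$. So the event $\{z_i=\star,\ a_{j,i}\ne\star\}$ has probability at least $\epsilon(1-\epsilon)\ge\epsilon/2$.

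Each of these $n$ events depends on at most two of the $3n$ choices, and each choice affects at most three events. We can therefore select at least $n/5$ mutually independent events. By the Chernoff bound, at least $(\kappa_1/20)\log n$ of them occur, except with probability $n^{-\kappa_1/80}\le n^{-3}$. By a union bound we can fix words with $h_j=O(\log n)$ such that, for every $j$ and every such $z$,
\begin{align}
d_j(z):=\#\{i:z_i=\star,\ a_{j,i}\ne\star\}\ge\frac{(\kappa_0+2)\log n}{\psi(s)}.\label{eq:holes}
\end{align}

{\it Tests.} Let $\widetilde Q_x(y)=Q_x(y)\Lambda_x(y)^se^{-\psi_x(s)}$. This is the tilted channel $Q_\lambda$ of~\cite{std} at $\lambda=1+s$, and $\sum_y\widetilde Q_x(y)\log\Lambda_x(y)=\psi_x'(s)$. If $x$ occurs $n_x$ times in $a_j$, round the numbers $n_x\widetilde Q_x(y)$ up or down to integers with sum $n_x$. Let $B_j$ be the set of $y^n$ that have these joint counts with $a_j$.

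The rounding costs $O(1)$ in total divergence. The standard lower bound for conditional type classes~\cite[Ch.~2]{ck} therefore gives
\[
\widetilde Q_{a_j}(B_j)\ge(n+1)^{-|\cX||\cY|}e^{-O(1)}\ge n^{-\kappa_0}.
\]
On $B_j$ the ratio $\Lambda_{a_j}$ is a constant $\theta_j=e^{n\ell+O(\log n)}$. With $\Psi_j=e^{(n-h_j)\psi(s)}$, undoing the tilt gives
\begin{align}
q_j\ge n^{-\kappa_0}\Psi_j\theta_j^{-s},\qquad r_j=q_j/\theta_j.\label{eq:q}
\end{align}
Since $\rho\ge e^{-n\beta}/(4n)$, it follows that
\[
\frac1{q_j}\le n^{O(1)}e^{n(s\ell-\psi(s))},\qquad
\frac{r_j}{\rho q_j^2}\le n^{O(1)}e^{n(\beta-\ell+s\ell-\psi(s))}.
\]
By~\eqref{eq:kkt}, the first exponent is at most $E(\beta)$ and the second equals $E(\beta)$. This proves (a).

For (b), apply Markov's inequality to $\Lambda_{a_j}^s$ and use~\eqref{eq:key} in each coordinate. The factor is at most $1$ at the $h_j$ holes and at the $d_j(z)$ positions in~\eqref{eq:holes}. It is at most $e^{\psi(s)}$ elsewhere. By~\eqref{eq:holes} and~\eqref{eq:q},
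\[
Q_z(B_j)\le\theta_j^{-s}\Psi_je^{-d_j(z)\psi(s)}\le q_j/n^2.
\]

\subsection{Proof of~\eqref{eq:count}}\label{app:count}
Put $w=K(I)+\rho|I|+L$, and consider the terms of $U_j(I)$. A segment that meets no burst contributes mean zero. By Lemma~\ref{lem:patterns}(b), a segment that is a burst carrying $a_j$ contributes a mean within $n^{-2}$ of one. Any other segment contributes a mean within $n^{-2}$ of zero. The segments starting in $I$ meet at most $K(I)+2$ bursts, and each burst meets fewer than $2n$ segments. So for large $n$,
\[
|\EE U_j(I)-K_j(I)|\le2(K(I)+2)/n\le\delta w/2.
\]
Each term differs from its mean by at most $1/q_j\le\sigma$. The sum of the variances of the terms is at most
\[
\frac1{q_j^2}\sum_{t\in I}\PP[(Y_t,\dots,Y_{t+n-1})\in B_j]=\frac{\EE U_j(I)}{q_j}+\frac{|I|r_j}{q_j^2}\le2\sigma w.
\]
Terms whose indices are congruent modulo $n$ are independent. By Bernstein's inequality, the sum over one residue class deviates from its mean by more than $\delta w/(2n)$ with probability at most
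\[
2\exp\Big(-\frac{\delta^2w}{20n^2\sigma}\Big)\le2e^{-\delta^2n^2/20},
\]
because $w\ge L\ge n^4\sigma$. There are at most $3nT^2=e^{O(n)}$ choices of $j$, $I$ and the residue class. A union bound completes the proof.

\subsection{Proof of~\eqref{eq:g}}\label{app:g}
Let $S\sim\mathrm{Bern}(r)$, and let $Y$ have law $Q_x$ if $S=1$ and $Q_\star$ if $S=0$. Up to affine functions of $r$, $g_x(r)$ equals $H(S)-H(Y)$, and hence $H(S|Y)$. So $g_x$ is concave. Also $g_x(p)=D(W_x\|\bW)\le C$, and differentiation gives
\begin{align}
pg_x'(p)=D(W_x\|\bW)+D(Q_\star\|W_x)-D(Q_\star\|\bW).\label{eq:slope}
\end{align}
Since $0\le D(Q_\star\|W_x)\le\log\frac1{1-p}$ and $r-p\le(1-p)r$, the tangent at $p$ yields
\[
g_x(r)\le\frac rp\Big(C+(1-p)\log\frac1{1-p}\Big)-\Big(\frac rp-1\Big)D(Q_\star\|\bW).
\]
The right side is affine in $r$ and does not depend on $x$. At $r=\EE\pi_t=p$ it is at most $C+p$. This is the first bound.

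Now let $p\le1/2$ and $c\le1/288$. Then $Q_\star\le2W_x$, so~\eqref{eq:diam} gives
\[
D(Q_\star\|W_x)\le\sum_y\frac{(W_x(y)-Q_\star(y))^2}{W_x(y)}\le(1+\sqrt2)^2\,\hel^2(W_x,Q_\star)\le24C.
\]
By~\eqref{eq:slope}, $|g_x'(p)|\le25c<1/4$. For $|r-p|\le p/2$ we have $(1-r)Q_\star+rQ_x\ge W_x/2$, and so
\[
g_x''(r)=\sum_y\frac{(Q_x(y)-Q_\star(y))^2}{(1-r)Q_\star(y)+rQ_x(y)}-\frac1{r(1-r)}\le\frac{48c}p-\frac2{3p}\le-\frac1{2p}.
\]
Thus $g_x'$ changes sign in this interval. By concavity, the maximum of $g_x$ over $[0,1]$ lies there. It is at most
\[
C+\max_u\Big\{25c|u|-\frac{u^2}{4p}\Big\}=C(1+625c).
\]

\subsection{Proof of~\eqref{eq:binary}}\label{app:binary}
Put $u_x=p(\Lambda_x-1)$ and $\phi(u)=(1+u)\log(1+u)-u$. For a random input word $X$, the mutual information across $W$ is
\[
\EE_\star\big[\EE_X\phi(u_X)-\phi(\EE_Xu_X)\big].
\]
For fixed $\eta\in(0,1]$ we have $\phi(u)=u^2/2+O(|u|^{2+\eta})$ on $u\ge-1$. Since $\beta>\psi'(1)$, a small enough $\eta$ gives, uniformly in $x$,
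\[
\EE_\star|u_x|^{2+\eta}\le2p^{2+\eta}e^{n\psi(1+\eta)}=o(p^2e^{nD_2}).
\]
By convexity the same bound holds for $\EE_Xu_X$. With norms in $L^2(Q_\star)$, we conclude that
\[
C=\frac{p^2}2\max_{P_X}\EE_X\|\Lambda_X-\EE_X\Lambda_X\|^2+o(p^2e^{nD_2}).
\]
If $x$ and $x'$ have $k$ ones in common, then $\EE_\star[\Lambda_x\Lambda_{x'}]=e^{kD_2}$. Expanding the square shows that every $x$ satisfies
\[
\big\|\Lambda_x-\tfrac12(1+\Lambda_{1^n})\big\|^2=\tfrac14\big(e^{nD_2}-1\big).
\]
The maximum is therefore at most this value, and the uniform law on $\{\star^n,1^n\}$ attains it. Hence $C=(1+o(1))p^2e^{nD_2}/8$, which gives~\eqref{eq:binary}.

\end{document}
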